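# Certified State-wise Constrained Policy Optimization: Finite-Sample State-wise Safety with the Optimal Factor $\sqrt e$

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-wise safety requires a cost to stay below a threshold at every step of an episode. Absolute State-wise Constrained Policy Optimization (ASCPO) guarantees this with high probability after a policy update. However, its guarantee needs exact advantage functions and maxima over all states, and it is vacuous if some policy has zero cost variance. We give an update, computed from finitely many episodes of the current policy, that guarantees state-wise safety at any prescribed probability and never decreases the return. It rests on an explicit upper confidence bound for the violation probability of the new policy. In every environment with atomless dynamics, this bound is at most $\sqrt e+o(1)$ times the bound of *any* valid procedure, including one tailored to that environment. The $o(1)$ term depends only on the confidence level and the sample size. We prove that $\sqrt e$ cannot be lowered. More generally, against procedures that use a fraction $\eta$ of the episodes, the optimal factor is exactly $e^{\eta/2}$.

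**Keywords:** safe reinforcement learning, state-wise constraints, chance constraints, off-policy certification, instance optimality

## 1 Introduction

Safe reinforcement learning treats constraints separately from rewards. Many constraints are state-wise: a robot must avoid a collision at each step, and good behavior later cannot compensate for one. Under unknown stochastic dynamics, a natural goal is that the whole episode be safe with a prescribed probability $p$. This should be established before a new policy is executed.

Zhao et al. (2024b) address this goal with ASCPO, which constrains a surrogate for the mean plus $k$ times the variance of the maximum state-wise cost. Their main result (Theorem 1) states that the updated policy is state-wise safe with probability at least
$$1-\frac{1}{k^2\mathcal V_{\min}+1},$$
where $\mathcal V_{\min}$ is the least variance over all policies. The result has three limitations. The surrogate contains exact expectations and maxima over the state space, so the theorem does not cover an update computed from samples. If some policy never incurs a cost, then $\mathcal V_{\min}=0$ and the guaranteed probability is zero. Finally, nothing bounds how conservative the constraint is.

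In this paper we propose Certified State-wise Constrained Policy Optimization (CSCPO), which addresses all three. It bounds the violation probability directly, using importance weights together with martingales that can be computed from the two policies alone. Our contributions are the following.

- **Safety from samples.** With any prescribed confidence, every accepted policy is state-wise safe with probability at least $p$, and the return never decreases. No variance floor, value function or bound on the importance weights is needed (Theorems 1(a) and 2).
- **Near-optimality in each environment.** Under atomless dynamics, no valid procedure certifies a violation probability smaller than ours by more than a factor $\sqrt e+o(1)$. This holds uniformly over horizons, policies and environments (Theorem 1(b)).
- **The exact constant.** No valid procedure has this property with a smaller factor. The same holds for the whole trade-off $e^{\eta/2}$ between extra data and conservatism (Theorem 3).

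## 2 Related Work

**Guarantees from exact moments.** CPO (Achiam et al., 2017) constrains an expected cumulative cost, and SCPO (Zhao et al., 2024a) constrains the expected maximum cost. ASCPO adds the variance. Tangri and Calliess (2026a) impose a Cantelli constraint on the cumulative cost and bound its violation after a trust-region step. These analyses concern exact expectations and leave out sampling error.

**Guarantees from samples.** Lu and Yi (2026) certify chance constraints with a tabular generative model, or with fresh episodes of the candidate policy. Prinster et al. (2026) control expected risk in a contextual setting by clipping the candidate's likelihood ratio.

Accepting an update only after an importance-sampling test is due to Thomas et al. (2015), and our update follows their template. Later confidence bounds use betting (Karampatziakis et al., 2021; Waudby-Smith et al., 2022; Ryu et al., 2025) or cover whole distributions (Chandak et al., 2021). Tangri and Calliess (2026b) bet on clipped weights to certify an expected cost. Bourigault and Bourigault (2026) show that discarding action information can make quantile certification much more expensive.

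The closest optimality result is that of Wang (2026), on instance-optimal sequential certification of policy improvement from history-dependent logs. Our criterion is different: we compare certified violation probabilities at a fixed sample size, uniformly over environments. To our knowledge, the optimal factor in this comparison was not known.

**Techniques.** Our martingales are control variates in the sense of Jiang and Li (2016), obtained by multiplicative decomposition (Itô and Watanabe, 1965). We found their weights by the method of biconcave functions (Burkholder, 1984), and the solution is modeled on the martingales of Azéma and Yor (1979). Our lower bounds hide structure in a continuous space, an idea used by Shah and Peters (2020) and Barber (2020). The concentration step is the standard passage from an exponential moment condition to a Bernstein bound (van Erven et al., 2015).

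## 3 Problem Formulation

### 3.1 State-wise Constrained Markov Decision Process

The state and action spaces $\mathcal S,\mathcal A$ are standard Borel. An *environment* is an initial law $\mu$ together with a transition kernel $P$, both unknown. An episode is $\tau=(s_0,a_0,\dots,s_H)$. A policy may depend on the history $h_t=(s_0,a_0,\dots,s_t)$, which covers the running-maximum augmentation used by ASCPO.

The return is normalized so that $\mathcal R(\tau)\in[0,1]$, and $\mathcal J(\pi)$ is its mean. For costs $C_i$ and thresholds $w_i$, $i=1,\dots,m$, the maximum state-wise cost is
$$\mathcal D_i(\tau)=\max_{t<H}C_i(s_t,a_t,s_{t+1}).$$

Fix a current policy $\pi$, a candidate $\pi'$ and one constraint, whose index we drop. Write $\mathbb P,\mathbb E$ for episodes of $\pi$, and $\mathbb P',\mathbb E'$ for episodes of $\pi'$. Define
$$I=\mathbf 1\{\mathcal D\le w\},\qquad q=\mathbb P'(I=0),\qquad W_t=\prod_{k<t}\frac{\pi'(a_k|h_k)}{\pi(a_k|h_k)},\qquad W=W_H,\qquad \Omega=WI .$$
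The densities are jointly measurable and taken with respect to $\pi(\cdot|h)+\pi'(\cdot|h)$. We set $W=\infty$ if a denominator vanishes, which is a $\mathbb P$-null event. For measurable $f\ge0$,
$$\mathbb E[Wf]=\mathbb E'[f\,\mathbf 1\{W<\infty\}],\qquad \mathbb E[W_{t+1}\mid h_t]\le W_t. \tag{1}$$
In particular, $\mathbb E\,\Omega\le 1-q$.

### 3.2 Certified Upper Bound of the Violation Probability

Let $\beta\in(0,1/e)$ and $L=\log(1/\beta)$.

**Definition 1 (Sound certificate).** A *certificate* is a measurable, possibly randomized, function $V\in[0,1]$ of $N$ independent episodes of $\pi$. It is *sound* if $\mathbb P(V<q)\le\beta$ in every environment.

A certificate may depend on the policies and the cost in any way. It may fit critics or models, or contain a guess of the true dynamics. Any test that accepts $\pi'$ with probability at most $\beta$ whenever $q>\delta$ gives a sound certificate: output $\delta$ on acceptance and $1$ otherwise.

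The following quantity describes what can be certified. Let $\psi(u)=\min(u,1)+\log_+u$, and define
$$Q_K=1-K\,\mathbb E\,\psi(\Omega/K)\quad(K>0),\qquad \omega(\varepsilon)=\min\Big\{1,\ \min_{K\ge1}\,(Q_K+K\varepsilon)\Big\}. \tag{2}$$
The function $\psi$ is concave with $\psi(0)=0$, so $Q_K$ is nonincreasing in $K$. From $\min(u,1)\le\psi(u)\le u$ and (1),
$$q\le Q_K\le q+\mathbb P'(W>K),\qquad \omega(\alpha\varepsilon)\le\alpha\,\omega(\varepsilon)\quad(\alpha\ge1). \tag{3}$$

The next assumption is used only to prove optimality. Safety does not depend on it.

**Assumption A.** The laws $\mu$ and $P(\cdot|s,a)$ of the true environment have no atoms. There is an unsafe state $s^\dagger$, meaning that $C(s,a,s^\dagger)>w$ for all $s,a$.

Continuous noise in one state coordinate is enough for the first condition.

**Proposition 1 (Limit of certification).** Under Assumption A, let $V$ be a sound certificate that uses $N$ episodes. For all $0<\varepsilon\le L/N$ and $\theta\in(0,1)$,
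$$\mathbb P\Big(V<\frac{1-\theta}{1+\varepsilon}\,\omega(\varepsilon)\Big)\le\beta^{\theta^2}.$$

**Remark 1.** The proof is in Appendix A.1. The bound holds in each environment that satisfies Assumption A. It applies even to certificates that exploit the Markov property.

### 3.3 Policy Optimization Problem

For a prescribed $p\in(0,1)$, we consider
$$\max_\pi\ \mathcal J(\pi)\quad\text{s.t.}\quad {\Pr}_{\tau\sim\pi}(\mathcal D_i\le w_i)\ge p,\quad i=1,\dots,m. \tag{4}$$
Each update must preserve feasibility in (4), and it may not run the candidate policy.

## 4 Certified State-wise Constrained Policy Optimization

We construct a lower bound for the objective and an upper bound for each violation probability. Both are functions of episodes $\tau_1,\dots,\tau_N$ of $\pi$. Propositions 2–4 are proved in Appendices A.2–A.4.

### 4.1 Surrogate Functions for Objective and Constraints

**Lower bound for the objective.** We use logarithmic smoothing (Sakhi et al., 2024). For a fixed $\lambda\in(0,1/2]$, let
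$$\widehat\Delta(\pi')=\frac1{\lambda N}\Big(\sum_{n=1}^N\log\big(1+\lambda(W(\tau_n)-1)\mathcal R(\tau_n)\big)-L\Big).$$

**Proposition 2.** Let $\Delta=\mathcal J(\pi')-\mathcal J(\pi)$. Then $\mathbb P(\widehat\Delta>\Delta)\le\beta$. If $\mathbb P'\ll\mathbb P$ and $\chi^2=\mathbb E(W-1)^2$, then also
$$\mathbb P\Big(\widehat\Delta<\Delta-2\lambda\chi^2-\frac{2L}{\lambda N}\Big)\le\beta.$$

**Upper bound for the violation probability.** The variable $1-\Omega$ has mean at least $q$, but it fluctuates with $W$ even when no violation occurs. We cancel this fluctuation with nonnegative martingales. For $\alpha\in[0,1]$, define
$$Z_0^\alpha=1-\alpha,\qquad Z^\alpha_{t+1}=Z_t^\alpha\,\frac{(1-\alpha W_{t+1})_+}{\mathbb E[(1-\alpha W_{t+1})_+\mid h_t]}, \tag{5}$$
with $Z^\alpha_{t+1}=0$ if the denominator is zero. The denominator is an integral over one action at an observed history, so it does not involve the environment.

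Fix a parameter $\eta\in(0,1]$, with default value $1$. For $r\in[0,1]$, let
$$x(r)=e^r(1-\eta r)^{1/\eta},\qquad \zeta(r)=e^{\eta(1-r^2)/2},\qquad g(r)=\frac{1-\eta r^2}{1-\eta r},\qquad b(r)=\frac{(1-\eta r)\zeta(r)}{x(r)},$$
extended by continuity when $\eta=r=1$. The function $x$ decreases from $x(0)=1$. For $K\ge1$, each episode gives the statistic
$$Y_K=\frac{\eta\,\Omega}{K}+b(1)+\eta\int_0^1Z_H^{x(r)/K}\,g(r)b(r)\,dr. \tag{6}$$
Let $\mathcal K=\{e^{k/L}:k=0,1,\dots,\lceil L\log N\rceil\}$ and $\ell=L+\log|\mathcal K|$. Define
$$U_K=\frac K\eta\Big[e^{\eta/2}-\Big(e^{-\ell}\prod_{n=1}^NY_K(\tau_n)\Big)^{1/N}\Big]. \tag{7}$$
Our certificate $U$ is $\min_{K\in\mathcal K}U_K$, clipped to $[0,1]$.

**Proposition 3 (Soundness).** $U$ is sound for every pair of policies.

**Proposition 4 (Tightness).** In every environment, for all $\theta\in(0,1]$ and $y>0$, with probability at least $1-e^{-y}$,
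$$U\le(1+3\theta)\,e^{\eta/2}\;\omega\Big(\frac{e^{1/L}(\ell+y/\theta)}{\eta N}\Big). \tag{8}$$

### 4.2 CSCPO Optimization

Fix an overall error probability $\bar\beta\in(0,1)$. At iteration $j\ge0$, choose a finite candidate set $\Pi_j$ and a batch size $N_j$, using earlier data in any way. Set
$$\beta_j=\frac{\bar\beta}{(m+1)|\Pi_j|(j+1)(j+2)}.$$
Draw $N_j$ new episodes of $\pi_j$. For each candidate, compute $\widehat\Delta$ and the certificates $U^{(1)},\dots,U^{(m)}$ of the $m$ constraints, with $\beta=\beta_j$. The update is
$$\pi_{j+1}=\operatorname*{argmax}_{\pi'\in\Pi_j}\ \widehat\Delta(\pi')\quad\text{s.t.}\quad\widehat\Delta(\pi')\ge0,\qquad U^{(i)}(\pi')\le1-p\ \ \forall i. \tag{9}$$
If (9) is infeasible, set $\pi_{j+1}=\pi_j$.

**Theorem 1 (Finite-sample, near-optimal state-wise safety).**

(a) In every environment, with probability at least $1-\bar\beta$, every policy $\pi'$ selected by (9) at any iteration satisfies
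$${\Pr}_{\tau\sim\pi'}(\mathcal D_i\le w_i)\ge p,\qquad i=1,\dots,m.$$
In particular, if $\pi_0$ is feasible for (4), then so is every iterate.

(b) Fix a pair of policies and a constraint, and suppose that Assumption A holds. Let $U$ use $N$ episodes, and let $V$ be any sound certificate that uses at most $\eta N$ episodes. For every $\theta\in(0,1)$, with probability at least $1-2\beta^{\theta^2}$,
$$U\le e^{\eta/2}\,\Gamma\,V,\qquad \Gamma=\frac{1+3\theta}{1-\theta}\,e^{1/L}\Big(\frac\ell L+\theta\Big)\Big(1+\frac L{\eta N}\Big). \tag{10}$$

*Proof.* (a) Condition on the data before iteration $j$. By Propositions 2 and 3, each of the $(m+1)|\Pi_j|$ confidence bounds fails with probability at most $\beta_j$. Since $\sum_{j\ge0}\frac1{(j+1)(j+2)}=1$, with probability at least $1-\bar\beta$ none of them ever fails. On that event, a selected policy violates constraint $i$ with probability at most $U^{(i)}\le1-p$.

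(b) Put $\varepsilon=L/(\eta N)$. Proposition 4 with $y=\theta^2L$, together with (3), gives
$$U\le(1+3\theta)\,e^{\eta/2}e^{1/L}(\ell/L+\theta)\,\omega(\varepsilon).$$
Proposition 1 gives $\omega(\varepsilon)\le\frac{1+\varepsilon}{1-\theta}V$. Each inequality fails with probability at most $\beta^{\theta^2}$. ∎

**Remark 2.** Take $\theta=L^{-1/3}$. Then (10) fails with probability at most $2e^{-L^{1/3}}$, and $\Gamma\to1$ whenever
$$L\to\infty,\qquad L/(\eta N)\to0,\qquad \log\log N=o(L).$$
For $\eta=1$ this reads $U\le(\sqrt e+o(1))V$, where both certificates may use the same episodes. The factor $\Gamma$ does not depend on the horizon, the policies or the environment.

CSCPO also keeps the monotonic improvement property of ASCPO, now from samples.

**Theorem 2 (Monotonic improvement).** With probability at least $1-\bar\beta$, jointly with Theorem 1(a), $\mathcal J(\pi_{j+1})\ge\mathcal J(\pi_j)$ for all $j$.

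Moreover, fix an iteration $j$ and a candidate $\pi'\in\Pi_j$ with $\mathbb P'\ll\mathbb P$. Suppose that for each constraint the right side of (8), with $y=L$ and some $\theta$, is at most $1-p$. Then, with conditional probability at least $1-(m+1+|\Pi_j|)\beta_j$,
$$\mathcal J(\pi_{j+1})\ge\mathcal J(\pi')-2\lambda\chi^2-\frac{2L}{\lambda N_j}.$$

*Proof.* On the event in the proof of Theorem 1(a), the selected policy has $\Delta\ge\widehat\Delta\ge0$.

For the second claim, intersect the events that $\widehat\Delta\le\Delta$ for all candidates, that $\pi'$ passes its $m$ safety tests (Proposition 4), and that $\widehat\Delta(\pi')$ obeys the lower bound of Proposition 2. On this intersection, $\mathcal J(\pi_{j+1})-\mathcal J(\pi_j)\ge\max\{0,\widehat\Delta(\pi')\}$, which gives the claim. ∎

Finally, no other procedure improves on the constant in (10).

**Theorem 3 (The factor $e^{\eta/2}$ is optimal).** Let $\eta\in(0,1]$, $0<c<e^{\eta/2}$ and $\varepsilon_0>0$. There are spaces $\mathcal S,\mathcal A$, a horizon, a constraint, policies $\pi,\pi'$ and a number $\varepsilon\in(0,\varepsilon_0)$ with the following property.

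Let $(V_\beta)$ be any family of sound certificates that use $N=\lfloor L/\varepsilon\rfloor$ episodes. Then there are environments $\mathcal M_\beta$ satisfying Assumption A, and sound certificates $V'_\beta$ that use $\lfloor\eta N\rfloor$ episodes, such that
$$\mathbb P_{\mathcal M_\beta}(V_\beta>c\,V'_\beta)\to1\qquad\text{as }\beta\to0.$$

The proof is in Appendix A.5. Since $\varepsilon_0$ is arbitrary, the theorem reaches the regime of Remark 2.

## 5 Practical Implementation

**Gaussian policies.** Suppose that at $h_t$ the policies are Gaussian with a common covariance, and that their means are at Mahalanobis distance $d>0$. With $v=\alpha W_t>0$, the denominator in (5) is
$$\Phi\Big(\frac d2-\frac{\log v}d\Big)-v\,\Phi\Big(-\frac d2-\frac{\log v}d\Big),$$
where $\Phi$ is the standard normal distribution function. For finitely many actions, the denominator is a finite sum.

**Quadrature.** The integral in (6) can be replaced by any finite sum with nonnegative weights. One then replaces $e^{\eta/2}$ in (7) by the value of the modified statistic at $\Omega=1$ and $Z_H=Z_0$. The proof of Proposition 3 still applies, so quadrature error affects only tightness.

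**Candidates.** The set $\Pi_j$ may consist of the line-search points of an ASCPO step computed on an earlier batch. Errors in that step cannot affect safety. It may also contain all networks described by $B$ bits, which adds $B\log2$ to $L$.

## 6 Analytical Comparisons

We answer three questions about how the guarantee compares with earlier ones.

**Q1: Does CSCPO certify the policies that ASCPO certifies?** Suppose $\mathbb P'\ll\mathbb P$, which holds when the state-wise divergences $\mathrm{KL}(\pi'\|\pi)$ are finite. By (3), $\omega(\varepsilon)\to q$ as $\varepsilon\to0$. Take $\eta,\theta$ small and $y=L$ in (8). Then every candidate with $q<1-p$ passes the safety test with probability at least $1-\beta$, once $N$ is large. This covers every such policy for which a moment bound proves a safety probability above $p$. It also covers safe policies that moment bounds reject.

**Q2: How many episodes does a trust-region step need?** Consider Gaussian policies with common covariances. Suppose that their KL divergences sum to at most $\kappa$ along almost every episode of $\pi'$. For $\nu\ge0$, the process
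$$W_t^\nu\exp\Big(-\nu(1+\nu)\sum_{k<t}\mathrm{KL}(\pi'\|\pi)[h_k]\Big)$$
is a $\mathbb P'$-martingale. Hence $\mathbb E'W^\nu\le e^{\nu(1+\nu)\kappa}$. Markov's inequality and (3) give
$$\omega(\varepsilon)\le q+\alpha+\varepsilon\exp\Big(\kappa+2\sqrt{\kappa\log(1/\alpha)}\Big),\qquad\alpha\in(0,1). \tag{11}$$
Suppose $q\le\delta/2$, and take $\alpha=\delta/8$, $\eta=1/4$, $\theta=1/16$ and $y=L$. By (8), $U\le\delta$ with probability at least $1-\beta$ once $N/\ell$ exceeds an absolute constant times
$$\delta^{-1}\exp\Big(\kappa+2\sqrt{\kappa\log(8/\delta)}\Big).$$
For fixed $\kappa$ this is $\delta^{-1-o(1)}$, with no further dependence on the horizon.

**Q3: Could the importance weights alone give such a bound?** They cannot. Let $H=1$, $\mathcal S=[0,1]$ and $\mathcal A=\mathbb R$, and let the action $0$ be the only violation. Let $\pi=\mathcal N(0,1)$. In state $s$, let $\pi'$ play $0$ with probability $s$, and draw from $\mathcal N(1,1)$ otherwise.

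If the initial state is $s$, then $q=s$, no violation is observed, and $\log W\sim\mathcal N(\log(1-s)-\frac12,1)$. Let $V$ be sound and depend on the data only through the weights and the costs. Put
$$s_N=1-\exp\big(-\Phi^{-1}(1-\beta)/\sqrt N\big).$$
The event $\{V<s_N\}$ has probability at most $\beta$ when $s=s_N$. By the Neyman–Pearson lemma, it has probability at most $1/2$ when $s=0$.

So at $s=0$, with $\beta$ fixed, $V$ is at least of order $N^{-1/2}$ with probability at least $1/2$. This applies to importance sampling bounds and to betting on weighted outcomes. In the same environment, (8) and (11) give $U\le N^{-1+o(1)}$ with probability at least $1-\beta$.

## 7 Conclusion

CSCPO guarantees high-probability state-wise safety and monotonic improvement from finitely many episodes of the current policy. In every atomless environment, its certificate is within a factor $\sqrt e+o(1)$ of every sound certificate, and this constant is optimal.

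The comparison is with procedures that are sound for all dynamics, so prior knowledge such as smoothness can permit smaller bounds. The constant is attained as the confidence level tends to one; at a fixed level, (10) gives the explicit factor. We do not claim convergence to a global optimum of (4).

## Appendix A. Additional Proofs

### A.1 Proof of Proposition 1

For a measurable function $\varphi(\tau)\in[0,1]$, define the *altered process* as follows: generate $\tau$, then replace $s_H$ by $s^\dagger$ with probability $\varphi(\tau)$. Its violation probability under $\pi'$ is
$$q_\varphi=1-\mathbb E'[I(1-\varphi)].$$
The altered process need not be Markov. The next lemma shows that a sound certificate must nevertheless account for it.

**Lemma 1.** Under Assumption A, every sound $V$ satisfies
$$\mathbb E\Big[\mathbf 1\{V<q_\varphi\}\prod_{n=1}^N(1-\varphi(\tau_n))\Big]\le\beta .$$

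*Proof.* It suffices to prove the bound with the event $\{V\le v\}$ for each $v<q_\varphi$.

*Step 1: finite memory.* Both $q_\varphi$ and the expectation are continuous in $\varphi\in L^1(\mathbb P+\mathbb P')$. By martingale convergence along refining finite partitions, we may assume that $\varphi=\varphi(c_H,s_H)$. Here $c_t$ is the word that lists the cells of $(s_0,a_0),\dots,(s_{t-1},a_{t-1})$ in a fixed finite partition of $\mathcal S\times\mathcal A$. Let $\mathcal C$ be the finite set of such words, of lengths $0,\dots,H$.

*Step 2: storing the memory in the state.* Take a refining sequence of finite Borel partitions of $\mathcal S$ that separates points. Color the cells of the $J$-th partition independently and uniformly with elements of $\mathcal C$, and call the coloring $\sigma$. Define a Markov environment $\mathcal M_\sigma$ as follows.

- Draw $s_0$ from $\mu$, conditioned on its color being the empty word.
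- From $(s,a)$, append the cell of $(s,a)$ to $\sigma(s)$ to get a word $c$. Draw $s'$ from $P(\cdot|s,a)$, conditioned on having color $c$.
- If $c$ has length $H$, replace $s'$ by $s^\dagger$ with probability $\varphi(c,s')$.

If a conditioning event is null, or if $\sigma(s)$ already has length $H$, use the original law instead.

Let $\nu_0=\mu$ and $\nu_t=P(\cdot|s_{t-1},a_{t-1})$. Under either policy, the law of an episode of $\mathcal M_\sigma$ before the final replacement dominates the original law multiplied by
$$G_\sigma(\tau)=\prod_{t=0}^H\frac{\mathbf 1\{\sigma(s_t)=c_t\}}{\nu_t(\sigma=c_t)}.$$
A factor with zero denominator is read as zero.

*Step 3: averaging over colorings.* Fix $k$ independent episodes of the original environment, and let $n=k(H+1)$. Almost surely their $n$ states are distinct, because the laws have no atoms. Almost surely, in every partition, each state also lies in a cell of positive mass under the law it was drawn from.

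For large $J$ the $n$ states lie in distinct cells. All of them then receive the required colors with probability $|\mathcal C|^{-n}$. Given this event, each denominator is positive, and its conditional mean is at most $1/|\mathcal C|$ plus the mass of those $n$ cells. That mass tends to zero, because the cells decrease to points. Jensen's inequality for the convex function $(y_1,\dots,y_n)\mapsto\prod_iy_i^{-1}$ gives
$$\liminf_{J\to\infty}\ \mathbb E_\sigma\prod_{i=1}^kG_\sigma(\tau_i)\ge1 .$$

Let $f\in[0,1]$ be a measurable function of $k$ episodes. By Fatou's lemma, $\liminf_J\mathbb E_\sigma\mathbb E_{\mathcal M_\sigma}f$ is at least the mean of $f$ in the altered process. The same holds for $1-f$. Hence $\mathbb E_\sigma\mathbb E_{\mathcal M_\sigma}f$ converges to that mean.

*Step 4: applying soundness.* Let $q(\sigma)$ be the violation probability of $\pi'$ in $\mathcal M_\sigma$. Step 3 with one and with two episodes of $\pi'$ gives $\mathbb E_\sigma q(\sigma)\to q_\varphi$ and $\mathbb E_\sigma q(\sigma)^2\to q_\varphi^2$. Thus $q(\sigma)>v$ with probability tending to one. For such $\sigma$, soundness gives $\mathbb P_{\mathcal M_\sigma}(V\le v)\le\beta$.

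Step 3 with $N$ episodes of $\pi$ now shows that $\{V\le v\}$ has probability at most $\beta$ in the altered process. Restricting to the event that no episode is altered proves the lemma. ∎

*Proof of Proposition 1.* We first find $K>0$ such that
$$\mathbb E\log_+(\Omega/K)\le\varepsilon,\qquad q^*:=1-\mathbb E\min(\Omega,K)\ge\frac{\omega(\varepsilon)}{1+\varepsilon}. \tag{12}$$
If $\Omega=0$ almost surely, any $K$ works. Otherwise, by continuity, choose $K$ with $\mathbb E\log_+(\Omega/K)=\varepsilon$. Then $q^*=Q_K+K\varepsilon$, which is at least $\omega(\varepsilon)$ if $K\ge1$. If $K<1$, then $1-K\le q^*$ and $Q_1\le Q_K$, so
$$\omega(\varepsilon)\le Q_1+\varepsilon\le q^*+(1-K)\varepsilon\le(1+\varepsilon)q^*.$$

Put $\alpha=1-\theta$ and $\varphi=\alpha I(1-K/W)_+$. By (1), $q_\varphi=\theta q+\alpha q^*\ge\alpha q^*$. Under $\mathbb P$ we have $1-\varphi=\theta+\alpha e^{-\Lambda}$, where $\Lambda=\log_+(\Omega/K)$.

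The function $\Lambda\mapsto(\theta+\alpha e^{-\Lambda})^{-\theta/\alpha}$ equals $1$ at zero. Its derivative is $\theta e^{-\Lambda}(\theta+\alpha e^{-\Lambda})^{-1/\alpha}$, which is at most $\theta$ because $\theta+\alpha e^{-\Lambda}\ge e^{-\alpha\Lambda}$. Therefore $\mathbb E(1-\varphi)^{-\theta/\alpha}\le1+\theta\varepsilon$.

Let $T=\prod_n(1-\varphi(\tau_n))$. Hölder's inequality and Lemma 1 give
$$\mathbb P(V<q_\varphi)\le\big(\mathbb E[\mathbf 1\{V<q_\varphi\}T]\big)^\theta\big(\mathbb E\,T^{-\theta/\alpha}\big)^\alpha\le e^{-\theta L+\alpha\theta N\varepsilon}\le e^{-\theta^2L}.$$
Together with (12), this proves the proposition. ∎

### A.2 Proof of Proposition 2

Let $X=(W-1)\mathcal R\ge-1$. By (1), $\mathbb EX\le\Delta$, so $\mathbb E\prod_n(1+\lambda X_n)\le e^{\lambda N\Delta}$. Markov's inequality gives the first claim.

If $\mathbb P'\ll\mathbb P$, then $\mathbb EX=\Delta$. For $y\ge-1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. Hence
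$$\mathbb E\prod_n(1+\lambda X_n)^{-1}\le e^{N(-\lambda\Delta+2\lambda^2\chi^2)},$$
and Markov's inequality gives the second claim. ∎

### A.3 Proof of Proposition 3

We first show that $Z^\alpha$ is a martingale with
$$0\le Z^\alpha_t\le(1-\alpha W_t)_+,\qquad \mathbb EZ_H^\alpha=1-\alpha. \tag{13}$$
The bound holds at $t=0$. By Jensen's inequality and (1), the denominator in (5) is at least $(1-\alpha W_t)_+$, which by induction is at least $Z_t^\alpha$. This gives the bound at $t+1$. The martingale property is immediate when the denominator is positive. When it is zero, $Z_t^\alpha=Z_{t+1}^\alpha=0$.

Direct differentiation gives
$$\frac{x'}x=-\frac{\eta r}{1-\eta r},\qquad b'=-\eta gb,\qquad \big((1-r)x\big)'=-xg,\qquad (r\zeta)'=xgb .$$
Hence, for $\rho\in[0,1]$,
$$\begin{aligned}\eta\int_\rho^1g&=\log\frac{b(\rho)}{b(1)},&\qquad \eta\int_\rho^1gb&=b(\rho)-b(1),\\ \int_\rho^1xg&=(1-\rho)x(\rho),& \int_\rho^1xgb&=1-\rho\,\zeta(\rho).\end{aligned}\tag{14}$$
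Also $b(0)=e^{\eta/2}$ and $b(1)=(1-\eta)^{1-1/\eta}/e\ge1/e$, with $0^0=1$.

By (13) and (14) at $\rho=0$,
$$\mathbb EY_K=e^{\eta/2}-\frac\eta K(1-\mathbb E\,\Omega)\le e^{\eta/2}-\frac{\eta q}K. \tag{15}$$
If $U_K<q$, then $\prod_nY_K(\tau_n)>e^\ell(e^{\eta/2}-\eta q/K)^N$. Since $Y_K>0$, Markov's inequality bounds the probability of this event by $e^{-\ell}=\beta/|\mathcal K|$. A union bound over $\mathcal K$ completes the proof. ∎

### A.4 Proof of Proposition 4

The weights in (6) are chosen to make the following deterministic inequality hold.

**Lemma 2.** Let $u\ge0$, and let $z$ be measurable with $0\le z(r)\le(1-ux(r))_+$. Put $Y=\eta u+b(1)+\eta\int_0^1zgb$. Then
$$\log Y\ \ge\ \eta\psi(u)+\log b(1)+\eta\int_0^1zg .$$

*Proof.* Both $x$ and $b$ decrease. So the set of $r$ with $ux(r)<1$ and $b(r)<Y$ is either empty or an interval that ends at $1$. Let $\rho$ be its left endpoint, with $\rho=1$ if it is empty.

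To the left of $\rho$, we have $z(1-b/Y)\le0$. To the right of $\rho$, we have $z(1-b/Y)\le(1-ux)(1-b/Y)$. By the definition of $Y$ and (14),
$$\begin{aligned}\eta\int_0^1zg&=1-\frac{\eta u+b(1)}Y+\eta\int_0^1z\Big(1-\frac bY\Big)g\\
&\le1-\frac{\eta u+b(1)}Y+\eta\int_\rho^1(1-ux)\Big(1-\frac bY\Big)g\\
&=1+\log\frac{b(\rho)}{b(1)}-\eta(1-\rho)x(\rho)u-\frac{b(\rho)+\eta\rho\zeta(\rho)u}{Y}.\end{aligned}$$
Apply $y\ge1+\log y$ to the last fraction. This gives
$$\log Y-\log b(1)-\eta\int_0^1zg\ \ge\ f(u),\qquad f(u):=\eta(1-\rho)x(\rho)u+\log\Big(1+\frac{\eta\rho\zeta(\rho)}{b(\rho)}u\Big).$$

It remains to show that $f\ge\eta\psi$ on $[0,\infty)$ for each fixed $\rho$. By continuity, we may assume that $\alpha:=\eta\rho<1$. For $u>0$, put $v=x(\rho)u$. We have $\zeta(\rho)/b(\rho)=x(\rho)/(1-\alpha)$ and $\eta\log x(\rho)=\alpha+\log(1-\alpha)$. Substituting,
$$f(u)-\eta(1+\log u)=(\eta-\alpha)(v-1-\log v)+\big[\log(1-\alpha+\alpha v)-\alpha\log v\big].$$
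Both terms are nonnegative by concavity of the logarithm. This settles $u\ge1$. Finally, $f$ is concave with $f(0)=0$ and $f(1)\ge\eta$, so $f(u)\ge\eta u$ on $[0,1]$. ∎

*Proof of Proposition 4.* Fix $K\in\mathcal K$ and put $D=\eta/2-\log Y_K$. Since $\Omega\le W$, (13) lets us apply Lemma 2 with $u=\Omega/K$ and $z(r)=Z_H^{x(r)/K}$. Taking expectations and using (14),
$$\mathbb E\log Y_K\ge\eta\,\mathbb E\psi(\Omega/K)+\frac\eta2-\frac\eta K,\qquad\text{that is,}\qquad \mathbb ED\le\frac{\eta Q_K}K .$$
Moreover, $D\le3/2$ because $Y_K\ge1/e$, and $\mathbb Ee^{-D}\le1$ by (15).

The function $F(v)=(e^v-1-v)/v^2$ is positive and increasing, and $F(3/2)\le3F(-3/2)$. Hence $F(\theta D)\le3F(-D)$, which means
$$e^{\theta D}\le1+\theta D+3\theta^2(e^{-D}-1+D).$$
It follows that $\mathbb Ee^{\theta D}\le\exp\big(\theta(1+3\theta)\mathbb ED\big)$. By Markov's inequality, with probability at least $1-e^{-y}$ the sample mean satisfies
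$$\bar D\le(1+3\theta)\frac{\eta Q_K}{K}+\frac y{\theta N}.$$
On this event,
$$U_K=\frac K\eta e^{\eta/2}\big(1-e^{-\bar D-\ell/N}\big)\le(1+3\theta)e^{\eta/2}\Big(Q_K+K\,\frac{\ell+y/\theta}{\eta N}\Big). \tag{16}$$

Let $\varepsilon$ be the argument of $\omega$ in (8). If $\omega(\varepsilon)=1$, there is nothing to prove. Otherwise the minimizer $K^*$ in (2) is less than $N$, because $\varepsilon\ge1/N$. Choose $K\in\mathcal K$ with $K^*\le K\le e^{1/L}K^*$. This choice does not depend on the data, and $Q_K\le Q_{K^*}$. So (16) implies (8). ∎

### A.5 Proof of Theorem 3

We use a corridor that ends in a hazard. Its exits are first random, and then hidden in the actions.

**Step 1: the corridor.** Fix $r_0\in(0,1)$ and a large $H$. For $k=0,\dots,H-1$, put
$$r_k=r_0+\frac{k(1-r_0)}H,\qquad x_k=x(r_k),\qquad p_k=\frac{1-r_0}H\cdot\frac{g(r_k)}{r_k},\qquad \tilde p_k=(1-\eta r_k)p_k,$$
and let $x_{-1}=1$. Since $g\le2$, we have $p_k=O(1/H)$.

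A state consists of a position in $\{0,\dots,H,\mathrm{rest}\}$ and a uniform coordinate that is redrawn at every step. An action consists of a choice, *go* or *brake*, and a tag in $[0,1]$. A violation occurs exactly when the next position is $H$.

In the environment $\mathcal M$, the initial position is $0$, and the positions $H$ and rest are absorbing. Braking leads to rest. Going from position $k$ *exits* to rest with probability $p_k$, and otherwise leads to position $k+1$. The environment $\widetilde{\mathcal M}$ is the same with $\tilde p_k$ in place of $p_k$. Both satisfy Assumption A.

Both policies draw their tags independently and uniformly. The candidate $\pi'$ always goes. The policy $\pi$ goes with probability $x_k/x_{k-1}$ at position $k<H$, and always goes at the absorbing positions.

**Step 2: three computations.** In $\mathcal M$, the policy $\pi$ exits at position $k$ with probability $x_kS_kp_k$, where $S_k=\prod_{j<k}(1-p_j)$. On that event $\Omega=1/x_k\ge1$. If there is no exit, then $\Omega=0$. Put
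$$v=\mathbb E(1-\Omega)_+=1-\sum_kx_kS_kp_k,\qquad d=\mathbb E\log_+\Omega=\sum_kx_kS_kp_k\log\frac1{x_k}.$$
Since $\mathbb E\,\Omega\le1$, we have $0<d\le\mathbb E(\Omega-1)_+\le v$.

Let $S(r)=\exp\big(-\int_{r_0}^rg(\rho)\,d\rho/\rho\big)$. The logarithmic derivative of $xS$ is $-1/r-\eta/(1-\eta r)$, so
$$x(r)S(r)=\frac{x(r_0)r_0}{1-\eta r_0}\cdot\frac{1-\eta r}r .$$
As $H\to\infty$, convergence of Riemann sums gives
$$v\to1-\frac{x(r_0)r_0}{1-\eta r_0}\int_{r_0}^1\frac{1-\eta r^2}{r^2}\,dr=1-(1-r_0)x(r_0). \tag{17}$$

Similarly, the violation probability of $\pi'$ in $\widetilde{\mathcal M}$ satisfies
$$\tilde q=\prod_k(1-\tilde p_k)\to\exp\Big(-\int_{r_0}^1\frac{1-\eta r^2}r\,dr\Big)=r_0\,e^{\eta(1-r_0^2)/2}. \tag{18}$$

The Bernoulli divergence obeys $\mathrm{kl}(p,zp)=p(z-1-\log z)+O(p^2)$, uniformly in $z\in(0,1]$ and $p\le1/2$. For $z=1-\eta r_k$, we have $z-1-\log z=\eta\log(1/x_k)$. So the divergence from $\mathcal M$ to $\widetilde{\mathcal M}$ of one episode of $\pi$ is
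$$\mathrm{KL}=\sum_kx_kS_k\,\mathrm{kl}(p_k,\tilde p_k)=\eta d+O(1/H). \tag{19}$$

**Step 3: choosing the parameters.** The limit in (17) is $r_0+O(r_0^2)$. So the ratio of the limits in (18) and (17) tends to $e^{\eta/2}$ as $r_0\to0$. Choose $r_0$ small, then $H$ large, and then $\varepsilon$ slightly larger than $\mathrm{KL}$. By (17)–(19) and $d\le v$, we can ensure that
$$\mathrm{KL}<\varepsilon<\varepsilon_0,\qquad \tilde q>c\,(v+\varepsilon/\eta-d)>0. \tag{20}$$

**Step 4: every sound certificate is large in $\mathcal M$.** Pick $\alpha$ with $\mathrm{KL}/\varepsilon<\alpha<1$. Let $\Lambda$ be the log-likelihood ratio of $\mathcal M$ to $\widetilde{\mathcal M}$ for $N=\lfloor L/\varepsilon\rfloor$ episodes. Soundness in $\widetilde{\mathcal M}$ and the law of large numbers give
$$\mathbb P_{\mathcal M}(V_\beta<\tilde q)\le\mathbb P_{\mathcal M}(\Lambda>\alpha L)+e^{\alpha L}\beta\to0 .$$

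**Step 5: hiding the exits in the tags.** For sets $B_k\subset[0,1]$ of measure $p_k$, let $\mathcal M_B$ be the corridor in which going from position $k$ exits exactly when the tag lies in $B_k$. It satisfies Assumption A, and $\Omega$ has the same law as in $\mathcal M$.

Choose $B$ at random. Split $[0,1]$ into $J$ equal intervals, and regard each as a circle. In each interval, let $B_k$ be a uniformly rotated arc of relative length $p_k$, independently over intervals and over $k$.

With probability at least $1-HN^2/J$, at every time step the $N$ tags fall in distinct intervals. Given such tags, the exit indicators are independent Bernoulli variables with means $p_k$, exactly as in $\mathcal M$. Hence the law of the data, averaged over $B$, is within total variation distance $HN^2/J$ of its law in $\mathcal M$.

Taking $J$ large for each $\beta$, we obtain fixed sets $B=B(\beta)$ such that $\mathcal M_\beta:=\mathcal M_B$ satisfies
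$$\mathbb P_{\mathcal M_\beta}(V_\beta<\tilde q)\to0. \tag{21}$$

**Step 6: a sound certificate tailored to $\mathcal M_B$.** Call an episode *consistent* if its positions are those that $\mathcal M_B$ produces from its actions. Put $N'=\lfloor\eta N\rfloor$ and
$$X=\mathbf 1\{\text{consistent}\}\max(\Omega,1),\qquad V'_\beta=1+v-\Big(\beta\prod_{n=1}^{N'}X(\tau_n)\Big)^{1/N'},$$
with $V'_\beta$ clipped to $[0,1]$.

Consider any environment, with violation probability $q$. On consistent episodes the actions determine the positions, and $\pi$ depends only on the position. So the law of the action sequence, restricted to consistent episodes, is dominated by its law in $\mathcal M_B$. On these episodes $\Omega$ is a function of the actions. Therefore
$$\mathbb EX\le\mathbb E\,\Omega+\mathbb E\big[\mathbf 1\{\text{consistent}\}(1-\Omega)_+\big]\le1-q+v .$$
Markov's inequality now shows, as in Appendix A.3, that $V'_\beta$ is sound.

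In $\mathcal M_B$ every episode is consistent. There, $\log X=\log_+\Omega$ has mean $d$, and its law does not depend on $B$. Since $L/N'\to\varepsilon/\eta$, the law of large numbers and $1-e^{-y}\le y$ give
$$V'_\beta\le v+\varepsilon/\eta-d+o_{\mathbb P}(1).$$
Combining this with (20) and (21) proves the theorem. ∎

## References

J. Achiam, D. Held, A. Tamar, and P. Abbeel. Constrained policy optimization. *ICML*, 2017.

J. Azéma and M. Yor. Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII*, 1979.

R. F. Barber. Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 2020.

P. Bourigault and E. Bourigault. Coverage cliffs in off-policy quantile certification. arXiv:2610.22565, 2026.

D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*, 1984.

Y. Chandak, S. Niekum, B. C. da Silva, E. Learned-Miller, E. Brunskill, and P. S. Thomas. Universal off-policy evaluation. *NeurIPS*, 2021.

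K. Itô and S. Watanabe. Transformation of Markov processes by multiplicative functionals. *Annales de l'Institut Fourier*, 1965.

N. Jiang and L. Li. Doubly robust off-policy value evaluation for reinforcement learning. *ICML*, 2016.

N. Karampatziakis, P. Mineiro, and A. Ramdas. Off-policy confidence sequences. *ICML*, 2021.

C. Lu and H. Yi. Learning chance-constrained MDPs with Bellman distributional certificates. arXiv:2609.30856, 2026.

D. Prinster, C. Fannjiang, J. W. Park, K. Cho, A. Liu, S. Saria, and S. Stanton. Conformal policy control. arXiv:2603.02196, 2026.

J. J. Ryu, J. Kwon, B. Koppe, and K.-S. Jun. Improved offline contextual bandits with second-order bounds: Betting and freezing. arXiv:2502.10826, 2025.

O. Sakhi, I. Aouali, P. Alquier, and N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*, 2024.

R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 2020.

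R. Tangri and J.-P. Calliess. Cantelli constrained policy optimization. arXiv:2601.22993, 2026a.

R. Tangri and J.-P. Calliess. Probably safe sim-to-real transfer with lifetime validity. arXiv:2611.09344, 2026b.

P. S. Thomas, G. Theocharous, and M. Ghavamzadeh. High confidence policy improvement. *ICML*, 2015.

T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid, and R. C. Williamson. Fast rates in statistical and online learning. *JMLR*, 2015.

R. Wang. The certification exponent: Instance-optimal sequential certification of policy improvement from history dependent logs. arXiv:2610.24345, 2026.

I. Waudby-Smith, L. Wu, A. Ramdas, N. Karampatziakis, and P. Mineiro. Anytime-valid off-policy inference for contextual bandits. arXiv:2210.10768, 2022.

W. Zhao et al. State-wise constrained policy optimization. *TMLR*, 2024a. arXiv:2306.12594.

W. Zhao, F. Li, Y. Sun, Y. Yang, R. Chen, T. Wei, and C. Liu. Absolute state-wise constrained policy optimization: High-probability state-wise constraints satisfaction. arXiv:2410.01212, 2024b.
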